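# THE EXACT LOSS OF ONE-PASS SELECTION IN REGULAR OPTIMAL SUBMEASURE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

An optimal submeasure describes which objects of a large population should be observed. This paper determines how much is lost when $N$ independent objects are inspected once and each is accepted or rejected on the spot. The criterion is a smooth concave function of bounded features, possibly infinite-dimensional. The distribution of the objects is assumed to be regular near the boundary of the optimal set.

The smallest possible total loss is $(\kappa+o(1))\ln N$ when the distribution is known. When it is unknown, the smallest loss in the local minimax sense is $(2\kappa+\chi+o(1))\ln N$. Both constants are explicit, and the second is attained by an averaged stochastic quasigradient method. If decisions may be delayed by $w$ steps, $\ln N$ is replaced by $\ln(N/(w+1))$, up to $o(\ln N)$.

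## CONTENTS

1. Introduction
2. Characterization of the loss
3. Stochastic optimization method
4. Particular criteria

## 1. INTRODUCTION

Let $P$ be a probability measure on a set $Y$, let $q$ map $Y$ into a separable Hilbert space, and let $\Phi$ be a concave function on that space. Consider the problem of finding a measure $H$ such that

$$\Psi(H)=\Phi\Big(\int q\,dH\Big)=\max,\qquad 0\le H\le P, \tag{1}$$

under one of two constraints:

- **Case I (fixed sample size):** $H(Y)=b$, where $0<b<1$. Here we put $k=1$ and $a\equiv1$.
- **Case II (budgets):** $\int a\,dH\le b$, where $a:Y\to R^k_+$ and all components of $b$ are positive.

Denote the optimal value by $\Psi^*$. The problem comes from finite population sampling [1,2]. There $q=hh^T$ is the information matrix of one observation and $\Phi$ is a design criterion.

Gaivoronski [3] showed that the solutions are obtained by comparing the gradient of $\Psi$ with a threshold. He also gave a convergent method which updates the gradient and the threshold from one random point per iteration. Pronzato [4] and Pronzato and Wang [5] used recursions of this kind to select observations from a stream, and proved convergence to the optimal design. These results leave open how well any such procedure can do, and which procedure is best.

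To state the question, let $y_1,\dots,y_N$ be independent with law $P$, where $N$ is known. A *rule with delay* $w$ chooses $x_t\in\{0,1\}$ from the objects with numbers at most $t+w$, possibly with randomization. It must always satisfy $\sum x_t=\lfloor bN\rfloor$ in case I, and $\sum x_ta(y_t)\le Nb$ in case II. The delay may depend on $N$: $w=0$ is one-pass selection, and $w=N-1$ is selection in hindsight. Define the loss and the logarithmic scale by

$$R_N=N\Big[\Psi^*-E\,\Phi\Big(\frac1N\sum_{t=1}^N x_tq(y_t)\Big)\Big],\qquad \Lambda_N=\ln\frac N{w+1}. \tag{2}$$

For $w=0$ the order of such losses has been studied in online allocation. Bounds of order $\sqrt N$ hold for general concave criteria [6]. Under nondegeneracy assumptions, logarithmic or nearly logarithmic bounds are known for linear criteria [7–9] and for regularized ones [10]. The logarithmic order cannot be improved [7,9], and for linear programs first-order methods attain it [11].

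These upper and lower bounds do not match in the leading term. Even for choosing the larger half of $N$ uniform numbers, the bounds of Bray [9] have coefficients $1/16$ and $1/8$. Some regularity is needed, since the loss against the best subset can be bounded for discrete laws [12] and of order $\ln^2N$ for laws with a gap [13].

We prove the following under the regularity conditions of section 2. Up to $o(\ln N)$, the least loss is

$$\kappa\Lambda_N\quad\text{if $P$ is known},\qquad (2\kappa+\chi)\Lambda_N\quad\text{if $P$ is unknown},$$

the latter in the local minimax sense. The same formulas hold when the loss is measured against the best subset in hindsight. Thus ignorance of $P$ at least doubles the leading term, and it exactly doubles it for linear criteria. I know of no earlier result giving the exact coefficient for an unknown law, or logarithmic loss for infinite-dimensional criteria under these constraints.

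Several ingredients are borrowed.

- Averaging of iterates is due to Ruppert and to Polyak and Juditsky [14].
- Logarithmic cumulative cost in stochastic approximation goes back to Lai and Robbins [15].
- Separate sequences for learning and for decisions were used in [16].
- Feedback on the remaining budget appears in [5,17].
- The lower bounds use the van Trees inequality [18], and a martingale multiplier in the spirit of [19].

Section 2 defines the constants and proves the lower bounds. Section 3 gives the method which attains them. Section 4 evaluates the constants for several criteria.

## 2. CHARACTERIZATION OF THE LOSS

Put $z=(a,q)$. Subscripts 0 and 1 denote the corresponding blocks of vectors and operators. Define

$$D(\lambda)=E\langle\lambda,z\rangle_+,\qquad m(\lambda)=E\,z\,1\{\langle\lambda,z\rangle>0\}.$$

The function $D$ is convex, $m(\lambda)$ is a subgradient of it, and $D(\lambda)=\langle\lambda,m(\lambda)\rangle$. For $\theta=(c,u)$ put

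$$\lambda(\theta)=(-c,\nabla\Phi(u)),\qquad F(\theta)=m(\lambda(\theta))-(b,u).$$

We call $P$ *regular* if $F$ has a zero $\theta^*=(c^*,u^*)$ for which, with $\lambda^*=\lambda(\theta^*)$ and some $\eta\in(0,1]$, the following conditions hold:

1. The function $z$ is bounded. The gradient of $\Phi$ is Lipschitz with constant $L$, and near $u^*$ the second derivative of $\Phi$ exists and is $\eta$-Hölder.
2. Near $\lambda^*$ the map $m$ has an $\eta$-Hölder Fréchet derivative. The $k\times k$ block $S_{00}$ of $S=m'(\lambda^*)$ is invertible.
3. $P(|\langle\lambda,z\rangle|\le r)\le Cr$ for all $r>0$ and all $\lambda$ near $\lambda^*$.
4. In case II all components of $c^*$ are positive.

Write $s=\langle\lambda^*,z\rangle$, $x^*=1\{s>0\}$ and $m^*=m(\lambda^*)=(b,u^*)$. For feasible $H$, concavity gives

$$\Psi(H)-\Phi(u^*)\le\Big\langle\lambda^*,\int z\,dH-m^*\Big\rangle+\Big\langle c^*,\int a\,dH-b\Big\rangle\le0 .$$

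Hence the restriction of $P$ to $\{s>0\}$ is optimal and $\Psi^*=\Phi(u^*)$, as in [3].

Conditions 2 and 3 hold in the usual smooth situation. Suppose that $Y$ is a compact Euclidean domain, and that $z$ and the positive density $p$ of $P$ are smooth. Suppose also that the surface $\{s=0\}$ lies in the interior, that $\nabla s\ne0$ on it, and that the values of $a$ on it span $R^k$. Then the implicit function theorem gives both conditions, with

$$S=\int_{\{s=0\}}z\otimes z\;\frac{p}{|\nabla s|}. \tag{3}$$

We now define the constants. The operators $S$ and $K=-\Phi''(u^*)$ are positive semidefinite and may be singular. Put

$$\omega=x^*z-m^*,\qquad \tilde\omega=K^{1/2}(\omega_1-S_{10}S_{00}^{-1}\omega_0),$$
$$Q=S_{11}-S_{10}S_{00}^{-1}S_{01},\qquad X=K^{1/2}QK^{1/2},$$
$$\kappa=\tfrac12E\langle\omega_0,S_{00}^{-1}\omega_0\rangle,\qquad \chi=\tfrac12E\langle\tilde\omega,X(I+X)^{-2}\tilde\omega\rangle. \tag{4}$$

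In case I we have $\kappa=b(1-b)/(2f)$, where $f$ is the density of $s$ at zero.

The derivative of $F$ at $\theta^*$ is $-J$, where $J=S\,\mathrm{diag}(I,K)+\mathrm{diag}(0,I)$. With $\delta=(v_0,Kv_1)$, the equation $Jv=\omega$ is equivalent to

$$S_{00}\delta_0+S_{01}\delta_1=\omega_0,\qquad (I+QK)v_1=\omega_1-S_{10}S_{00}^{-1}\omega_0 .$$

Since $I+X$ is invertible, so are $I+QK$ and $J$. Moreover $\delta_1=K^{1/2}(I+X)^{-1}\tilde\omega$, and

$$\langle\delta,S\delta\rangle=\langle\omega_0,S_{00}^{-1}\omega_0\rangle+\langle\delta_1,Q\delta_1\rangle.$$

Therefore the operator $G=\mathrm{diag}(I,K)J^{-1}$ satisfies

$$\tfrac12E\langle G\omega,SG\omega\rangle=\kappa+\chi. \tag{5}$$

Below, $C$ and $\alpha$ denote positive constants independent of $N$ and $w$, which may change from line to line. The norm in $L_p$ is $\|\cdot\|_p$. A subscript $t$ on $z,a,q,s,x^*,\omega$ means evaluation at $y_t$.

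For $\lambda=\lambda^*+\delta$ put $\Delta(\delta)=D(\lambda)-\langle\lambda,m^*\rangle$. Condition 2 and the boundedness of $z$ give, for all $\delta$,

$$|m(\lambda)-m^*|\le C|\delta|,\qquad |m(\lambda)-m^*-S\delta|\le C|\delta|^{1+\eta}, \tag{6}$$
$$0\le\Delta(\delta)\le C|\delta|^2,\qquad \Delta(\delta)=\tfrac12\langle\delta,S\delta\rangle+O(|\delta|^{2+\eta}). \tag{7}$$

By condition 3, the decision $x=1\{\langle\lambda,z\rangle>0\}$ differs from $x^*$ with probability at most $C|\delta|$. Also

$$E(x^*-x)s=\langle\delta,m(\lambda)-m^*\rangle-\Delta(\delta)=\tfrac12\langle\delta,S\delta\rangle+O(|\delta|^{2+\eta}). \tag{8}$$

For an arbitrary rule define

$$e_t=x_t-x_t^*,\qquad \ell_t=-e_ts_t=|e_ts_t|,\qquad W=\sum_{t=1}^N(x_tz_t-m^*).$$

**LEMMA 1.** If $P$ is regular, there is $\alpha_0>0$ such that every rule satisfies

$$\sum E\ell_t+\alpha_0E|W_0|-C\ \le\ R_N\ \le\ \sum E\ell_t+|c^*|\,E|W_0|+\frac L{2N}E|W|^2 .$$

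**PROOF.** The function

$$B(u)=\Phi(u^*)+\langle\nabla\Phi(u^*),u-u^*\rangle-\Phi(u)$$

lies between $0$ and $L|u-u^*|^2/2$. Since $E\langle\lambda^*,W\rangle=-\sum E\ell_t$, we have

$$R_N=\sum E\ell_t-\langle c^*,EW_0\rangle+N\,EB(u^*+W_1/N).$$

In case I, $|W_0|\le1$. In case II, $W_0\le0$, so $-\langle c^*,W_0\rangle\ge|W_0|\min_ic_i^*$. Both inequalities follow. ∎

The first theorem gives the price of meeting the constraint without seeing the future.

**THEOREM 1.** Suppose that $P$ is regular. Then every sequence of rules with delays $w=w(N)$, including rules which depend on $P$, satisfies

$$R_N\ge\kappa\Lambda_N-o(\ln N).$$

**PROOF.** By Lemma 1 it is enough to prove

$$\mathcal L+\alpha_0E|W_0|\ge\kappa\Lambda_N-o(\ln N),\qquad\text{where } \mathcal L=\sum_{t>N/4}E\ell_t. \tag{9}$$

We may assume $w\le N/4$, because otherwise $\Lambda_N$ is bounded. Put $w'=w+\lceil\ln^2N\rceil$, and let $\mathcal J$ be the set of integers $j$ with $N/2<j\le N-w'$. Define

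$$\beta_j=-\frac{S_{00}^{-1}(x_j^*a_j-b)}{N-j}\quad(j\in\mathcal J),\qquad \beta_j=0\quad(j\notin\mathcal J),$$
$$\delta=\sum_j\beta_j,\qquad \delta^t=\sum_{j\le t+w,\ j\ne t}\beta_j .$$

Note that $\Lambda'=\sum_{j\in\mathcal J}(N-j)^{-1}=\Lambda_N+o(\ln N)$.

Whatever the decision $x_t$, we have

$$e_t(s_t+\langle\delta^t,a_t\rangle)\le(s_t+\langle\delta^t,a_t\rangle)_+-x_t^*(s_t+\langle\delta^t,a_t\rangle).$$

The vector $\delta^t$ is independent of $y_t$, so the right side has mean $E\Delta(\delta^t,0)$. For $t\le N/4$ we have $\delta^t=0$. The vectors $\beta_j$ with $j>t+w$ are centered and independent of $e_ta_t$. Summation therefore gives

$$\mathcal L\ge E\Big\langle\delta,\sum_{t=1}^Ne_ta_t\Big\rangle-\sum_tE\langle\beta_t,e_ta_t\rangle-\sum_tE\Delta(\delta^t,0). \tag{10}$$

We estimate the three terms in turn.

1. We have $\sum e_ta_t=W_0-\sum(x_t^*a_t-b)$. Hence the first term equals $2\kappa\Lambda'+E\langle\delta,W_0\rangle$. Hoeffding's inequality gives $\Pr(|\delta|>\alpha_0)\le Ce^{-\alpha\ln^2N}$, and always $|\delta||W_0|\le CN\ln N$. So the first term is at least $2\kappa\Lambda'-\alpha_0E|W_0|-C$.

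2. Condition 3 gives $E|e_t|\le Cr+E\ell_t/r$ for every $r>0$. Take $r=1/\ln N$. The second sum is then at most
$$Cr\Lambda'+\frac{C\mathcal L}{rw'}\le C+\frac{C\mathcal L}{\ln N}.$$

3. Put $\sigma_t^2=\sum_{j\in\mathcal J,\,j\le t+w}(N-j)^{-2}\le C/w'$. Then $E|\delta^t|^4\le C\sigma_t^4$, and (7) gives $E\Delta(\delta^t,0)\le(\kappa+o(1))\sigma_t^2$ uniformly in $t$. Finally,
$$\sum_t\sigma_t^2\le\sum_{j\in\mathcal J}\frac{N-j+w+1}{(N-j)^2}\le\Lambda'+C.$$

Substitution into (10) gives $(1+C/\ln N)\mathcal L+\alpha_0E|W_0|\ge\kappa\Lambda'-o(\ln N)$. This implies (9). ∎

Inequality (9) does not involve the losses $\ell_t$ in the first quarter of the stream. When $P$ is unknown, a further loss occurs there.

**THEOREM 2.** Suppose that $P$ is regular, with constants $\kappa,\chi$, and let $\varepsilon>0$. There is a finite-dimensional family of regular laws $P_\tau$, with $|dP_\tau/dP-1|\le\varepsilon$, which has the following property. Every sequence of rules with delays $w=w(N)$ that does not depend on $\tau$ satisfies

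$$\sup_\tau R_N(P_\tau)\ge(2\kappa+\chi-\varepsilon)\Lambda_N-o(\ln N).$$

**PROOF.** It suffices to take $\varepsilon<1/2$ and obtain the bound with $C\varepsilon$ in place of $\varepsilon$, where $C$ does not depend on $\varepsilon$. The symbols $m,D,S,s,x^*$ continue to refer to $P$.

**1. The family.** Put $S_\varepsilon=S+\varepsilon I$, and fix a ball around $\lambda^*$ in which $m'\preceq S_\varepsilon$. Let $Z=\{|s|\le r\}$, where $r\le\varepsilon^2$ is sufficiently small. Take finitely many bounded, centered functions $\varphi_i$ of $z$ which are orthonormal in $L_2(P)$ and vanish on $Z$. Define

$$dP_\tau=\Big(1+\sum\tau_i\varphi_i\Big)dP.$$

If $|\lambda-\lambda^*|\sup|z|<r$, then $\langle\lambda,z\rangle$ and $s$ have the same sign outside $Z$. For such $\lambda$, replacing $P$ by $P_\tau$ only adds the constant vector $\sum\tau_iE\varphi_i\omega$ to $m(\lambda)$.

Since $J$ is invertible, the implicit function theorem shows that $P_\tau$ is regular for small $\tau$. Its optimal multiplier $\lambda_\tau$ is continuously differentiable, and $\partial_i\lambda_\tau=-GE\varphi_i\omega$ at $\tau=0$. Put $\mu(\tau)=m(\lambda_\tau)$.

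We can choose the $\varphi_i$ so that

$$\sum_i|S_\varepsilon^{-1/2}\partial_i\mu(0)|^2=\sum_i|E\,\varphi_iS_\varepsilon^{-1/2}SG\omega|^2\ge2(\kappa+\chi)-C\varepsilon. \tag{11}$$

Indeed, $SS_\varepsilon^{-1}S\succeq S-\varepsilon I$, so (5) gives $E|S_\varepsilon^{-1/2}SG\omega|^2\ge2(\kappa+\chi)-C\varepsilon$. By condition 3, $\omega$ is within $C\sqrt r$ in $L_2$ of a centered function which vanishes on $Z$. Also $\|S_\varepsilon^{-1/2}S\|\le\|S\|^{1/2}$. Hence Parseval's identity gives (11) if we take enough elements of an orthonormal basis of the centered functions of $z$ vanishing on $Z$. Such a basis can be formed of bounded functions.

Now restrict $\tau$ to a ball so small that throughout it

$$\Big|\sum\tau_i\varphi_i\Big|\le\varepsilon,\qquad \kappa(P_\tau)\ge\kappa-\varepsilon,\qquad |\lambda_\tau-\lambda^*|\sup|z|<r.$$

We also require (11) to hold, with a larger $C$, when $\partial_i\mu(0)$ is replaced by its average under any probability measure on the ball.

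**2. Every decision defines an estimate of $\mu(\tau)$.** Fix $t$. Condition on the randomization and on all visible objects other than $y_t$. Then $x_t$ is a function $x(y_t)$. Let $\tilde x$ equal $x$ on $Z$ and $x^*$ outside $Z$, and put

$$\xi=\int\tilde xz\,dP.$$

This statistic does not depend on $\tau$, and $|\xi-\mu(\tau)|\le Cr$.

Let $\ell_t^\tau\ge0$ be the quantity $\ell_t$ for the law $P_\tau$. On $Z$ the laws $P_\tau$ and $P$ coincide, and outside $Z$ their optimal decisions coincide. Keeping only the contribution of $Z$, we see that the conditional mean of $\ell_t^\tau$ is at least $\langle\lambda_\tau,\mu(\tau)-\xi\rangle$.

Put $v=S_\varepsilon^{-1}(\xi-\mu(\tau))$. If $r$ was chosen small enough, both $\lambda_\tau$ and $\lambda_\tau+v$ lie in the ball fixed in part 1. Then

$$\langle\lambda_\tau+v,\xi\rangle\le D(\lambda_\tau+v)\le\langle\lambda_\tau+v,\mu(\tau)\rangle+\tfrac12\langle v,S_\varepsilon v\rangle .$$

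Rearranging and taking expectations, we obtain

$$E_\tau\ell_t^\tau\ge\tfrac12E_\tau|S_\varepsilon^{-1/2}(\xi-\mu(\tau))|^2. \tag{12}$$

**3. The information bound.** We use the van Trees argument. Give $\tau$ a smooth density $\pi$ with finite Fisher information and compact support inside its ball. Let $U$ be the gradient in $\tau$ of the logarithm of the joint density of $\tau$ and the objects on which $\xi$ depends. There are at most $t+w$ such objects, so

$$E\,UU^T\preceq\Big(\frac{t+w}{1-\varepsilon}+C_\pi\Big)I.$$

Integration by parts gives $E(\xi-\mu(\tau))U_i=\int\partial_i\mu\,d\pi$. Bessel's inequality, together with (11) and (12), now yields

$$\int E_\tau\ell_t^\tau\,d\pi\ge\frac{\kappa+\chi-C\varepsilon}{(t+w)/(1-\varepsilon)+C_\pi}.$$

The sum over $t\le N/4$ is at least $(\kappa+\chi-C\varepsilon)\Lambda_N-O(1)$.

**4. Adding the two losses.** For each $\tau$, Lemma 1 and (9) give

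$$R_N(P_\tau)-\sum_{t\le N/4}E_\tau\ell_t^\tau\ge(\kappa-\varepsilon)\Lambda_N-o(\ln N).$$

By the identity in the proof of Lemma 1, the left side is bounded below uniformly in $\tau$ and $N$. Its shortfall from $(\kappa-\varepsilon)\Lambda_N$, divided by $\ln N$, is therefore bounded and tends to zero. Integrate against $\pi$ by dominated convergence, and add the bound of part 3. ∎

## 3. STOCHASTIC OPTIMIZATION METHOD

We first describe the method informally. The proof of Theorem 2 shows that early decisions must use an efficient estimate of $\lambda^*$. We obtain one by running the recursion of [3] in the background, with equal stepsizes for the threshold and the moments. Decisions use the average of its iterates.

Halfway through the stream this estimate is frozen. From then on only the threshold moves, so as to spread the accumulated constraint error over the remaining objects.

Put $N_1=\lfloor N/2\rfloor$. We assume $w\le N/4$; a larger delay is replaced by $\lfloor N/4\rfloor$. Let $\bar g$ bound $|\langle\nabla\Phi(u),u'\rangle|$ for $|u|,|u'|\le\sup|q|$. Let $\Pi$ be the projection on the cube $|c_i|\le1+\bar g/\min_jb_j$.

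This cube contains $c^*$ in its interior. In case I this follows from $0<b<1$. In case II it follows from $c^*>0$ and $\langle\lambda^*,m^*\rangle\ge0$.

The algorithm is as follows.

**1. Learning.** Start from $\theta_1=(c_1,u_1)=(0,0)$. For $t\le N_1$ compute

$$\iota_t=1\{\langle\nabla\Phi(u_t),q_t\rangle>\langle c_t,a_t\rangle\},$$
$$c_{t+1}=\Pi\big(c_t+\gamma_t(\iota_ta_t-b)\big),\qquad u_{t+1}=u_t+\gamma_t(\iota_tq_t-u_t). \tag{13}$$

Put $\bar\lambda_t=\lambda\big((\theta_1+\dots+\theta_t)/t\big)$, which depends only on $y_1,\dots,y_{t-1}$. With $h=N^{-1/4}$, also accumulate the $k\times k$ matrix $\hat S$ whose $i$-th column is

$$\frac1{N_1h}\sum_{t\le N_1}a_t\Big[1\{\langle\bar\lambda_t,z_t\rangle+ha_{t,i}>0\}-1\{\langle\bar\lambda_t,z_t\rangle>0\}\Big].$$

**2. Selection.** For $t\le N-w$ propose $x_t=1\{\langle\lambda_t,z_t\rangle>0\}$, with $\lambda_t$ chosen as follows.

- **2a.** For $t\le w$, run a separate copy of (13) on those of the first $w$ objects whose numbers have parity opposite to $t$. Take its final averaged multiplier as $\lambda_t$.
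- **2b.** For $w<t\le N_1$, take $\lambda_t=\bar\lambda_t$.
- **2c.** For $t>N_1$, put $\hat\lambda=\bar\lambda_{N_1}$ and $n_t=N-t+1$, and take
$$\lambda_t=\hat\lambda-(\hat S^{-1}v_t,0),\qquad v_t=\frac1{n_t}\sum_{j<t}(x_ja_j-b). \tag{14}$$
If $\hat S$ is singular, use the identity matrix instead.

A proposal is reversed if it would make the constraint impossible to satisfy.

**3. Completion.** The last $w$ objects are all visible before any of them must be decided. Choose the feasible completion with the largest value of $\Phi$.

For $w=0$, steps 2a and 3 are absent. If $q$ has finitely many components, the method then stores $O(\dim q+k^2)$ numbers and evaluates $\nabla\Phi$ at most twice per object. It solves no auxiliary optimization problem and uses no second derivative of $\Phi$.

**THEOREM 3.** Suppose that:

1. $P$ is regular.
2. The stepsizes $\gamma_t\in(0,1]$ are nonincreasing, $\gamma_{t+1}^{-1}-\gamma_t^{-1}\to0$, and $t\gamma_t^{1+\eta}\to0$.

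Then, for any delays $w=w(N)$:

1) The algorithm satisfies $R_N\le(2\kappa+\chi)\Lambda_N+o(\ln N)$.

2) If all estimates of $\lambda^*$ and $S_{00}$ are replaced by their true values, then $R_N\le\kappa\Lambda_N+o(\ln N)$.

3) The best subset in hindsight has loss $o(\ln N)$. Hence Theorems 1 and 2 and statements 1) and 2) remain true when $\Psi^*$ in (2) is replaced by the expected value of the best subset.

The choice $\gamma_t=(1+\ln t)/t$ satisfies assumption 2 for every $\eta$, so one rule serves all regular laws. The estimates below depend on $P$ only through the constants in the regularity conditions. They are therefore uniform over a small family of the kind used in Theorem 2, on which $\kappa$ and $\chi$ vary continuously. In this sense $2\kappa+\chi$ is the exact local minimax coefficient.

The proof needs two auxiliary results.

**LEMMA 2.** Under the assumptions of Theorem 3, for every $p<\infty$,

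$$\|\bar\lambda_t-\lambda^*\|_p\le C_pt^{-1/2},\qquad \Big\|\bar\lambda_t-\lambda^*+\frac1t\sum_{j\le t}G\omega_j\Big\|_2=o(t^{-1/2}),$$
$$\|\hat S-S_{00}\|_p\le C_pN^{-\eta/4}.$$

**PROOF.**

**1. A Lyapunov function.** The iterates stay in a bounded set, because $|u_t|\le\sup|q|$. On this set consider

$$V(\theta)=\tfrac12|c-c^*|^2+B(u)+\tfrac\nu2|u-u^*|^2,$$

where $\nu>0$ is small. This function is comparable to $|\theta-\theta^*|^2$, has a Lipschitz gradient, and is not increased by $\Pi$.

Write $\delta=\lambda(\theta)-\lambda^*$ and $m=m(\lambda(\theta))$. Then

$$\langle\nabla V,F\rangle=-\langle\delta,m-m^*\rangle+\langle\delta_1,u-u^*\rangle+\nu\langle u-u^*,m_1-u^*\rangle-\nu|u-u^*|^2.$$

Convexity of $D$ gives $\langle\delta,m-m^*\rangle\ge\Delta(\delta)$. Concavity and smoothness of $\Phi$ give $\langle\delta_1,u-u^*\rangle\le-|\delta_1|^2/L$.

Since $S_{00}$ is positive definite and $\Delta$ is convex, we have $\Delta(\delta_0,0)\ge\alpha|\delta_0|^2$ on bounded sets. Therefore

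$$\Delta(\delta)\ge2\Delta(\delta_0/2,0)-\Delta(0,-\delta_1)\ge\alpha|\delta_0|^2-C|\delta_1|^2.$$

Together with $\Delta\ge0$, this gives $\Delta(\delta)+|\delta_1|^2/L\ge\alpha|\delta|^2$. By (6), the two terms containing $\nu$ sum to at most $C\nu|\delta|^2-\nu|u-u^*|^2/2$. For small $\nu$ we conclude that

$$\langle\nabla V,F\rangle\le-\alpha V. \tag{15}$$

**2. Moments.** Put $\psi_t=\iota_tz_t-(b,u_t)$ and $V_t=V(\theta_t)$. The vector $\psi_t$ is bounded and has conditional mean $F(\theta_t)$. Also

$$V_{t+1}\le V_t+\gamma_t\langle\nabla V(\theta_t),\psi_t\rangle+C\gamma_t^2,\qquad |\nabla V(\theta_t)|\le C\sqrt{V_t}.$$

Raise this to an integer power $p\ge1$ and use (15):

$$EV_{t+1}^p\le(1-\alpha\gamma_t)EV_t^p+C_p(\gamma_t^2EV_t^{p-1}+\gamma_t^{2p}).$$

Assumption 2 gives $\gamma_{t+1}/\gamma_t=1-o(\gamma_t)$. Induction on $p$, and on $t$ for fixed $p$, now gives $EV_t^p\le C_p\gamma_t^p$. Thus $\|\theta_t-\theta^*\|_p\le C_p\sqrt{\gamma_t}$ for every $p$.

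**3. Averaging.** Write (13) in the form

$$J(\theta_t-\theta^*)=\omega_t+\zeta_t+r_t-(\theta_{t+1}-\theta_t)/\gamma_t, \tag{16}$$

where $\zeta_t=\psi_t-F(\theta_t)-\omega_t$. The $\zeta_t$ are bounded martingale differences. By condition 3, $E|\zeta_t|^2\le CE|\theta_t-\theta^*|\to0$.

The term $r_t$ consists of the Taylor remainder of $F$ and the effect of the projection. The latter is bounded, and vanishes unless $|\theta_t-\theta^*|+\gamma_t\ge\alpha$. Hence $|r_t|\le C(|\theta_t-\theta^*|^{1+\eta}+\gamma_t)$, and $\|r_t\|_p=o(t^{-1/2})$.

Summation by parts gives

$$\Big\|\sum_{j\le t}\frac{\theta_{j+1}-\theta_j}{\gamma_j}\Big\|_p\le C_p\gamma_t^{-1/2}+C_p\sum_{j=2}^t\sqrt{\gamma_j}\,(\gamma_j^{-1}-\gamma_{j-1}^{-1})\le C_p\gamma_t^{-1/2}=o(\sqrt t).$$

Now average (16) and apply Burkholder's inequality, which is valid in Hilbert space. The average of $\theta_j-\theta^*$ is $O(t^{-1/2})$ in every $L_p$. It differs from $t^{-1}\sum_{j\le t}J^{-1}\omega_j$ by $o(t^{-1/2})$ in $L_2$. Expanding $\lambda(\theta)$ at $\theta^*$ proves the first two assertions.

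**4. The matrix $\hat S$.** By (6), the conditional mean of the $t$-th difference quotient in $\hat S$ differs from the corresponding column of $S_{00}$ by at most $C(h^\eta+|\bar\lambda_t-\lambda^*|/h)$. The averaged martingale part is $O(N^{-1/2}/h)$ in $L_p$. The total error is $O(h^\eta+N^{-1/2}/h)=O(N^{-\eta/4})$. ∎

The next lemma shows that a constraint error is cheap to remove when all remaining objects are visible.

**LEMMA 3.** Suppose that $P$ is regular. There are $r_1>0$ and $n_0$ with the following property. Given $n\ge n_0$ independent objects and a fixed vector $v$ with $|v|\le r_1$, one can select in hindsight so that $\sum x_t=\lfloor n(b-v)\rfloor$ in case I, or $\sum x_ta_t\le n(b-v)$ in case II, and

$$E\Big[\sum\ell_t+\Big|\sum x_ta_t-n(b-v)\Big|+\frac1n\Big|\sum(x_tz_t-m^*)\Big|^2\Big]\le C(1+n|v|^2)\ln^{3/4}n .$$

**PROOF.** Put

$$\rho=2\sqrt k\,(|v|+n^{-1/2}\ln^{3/4}n),\qquad d=-v-\frac1n\sum(x_t^*a_t-b).$$

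By the choice of $r_1$ and $n_0$ we can make $\rho$ as small as needed. For each of the $2k$ signed coordinate vectors $\sigma$ define

$$x_t^\sigma=1\{s_t+\rho\langle S_{00}^{-1}\sigma,a_t\rangle>0\},\qquad A^\sigma=\frac1{n\rho}\sum(x_t^\sigma-x_t^*)a_t .$$

By (6), $EA^\sigma=\sigma+O(\rho^\eta)$. Condition 3 and Hoeffding's inequality show that, outside an event of probability $O(n^{-2})$,

$$|A^\sigma-\sigma|\le\frac1{2\sqrt k},\qquad \sum|x_t^\sigma-x_t^*|\le Cn\rho,\qquad |d|\le\frac\rho{2\sqrt k}$$

for all $\sigma$. On the exceptional event take any feasible selection. Its contribution to the expectation is bounded.

Otherwise the convex hull of the $A^\sigma$ contains the ball of radius $1/(2\sqrt k)$ about zero, as its support function shows. Hence $d=\rho\sum p_\sigma A^\sigma$ for some $p_\sigma\ge0$ with $\sum p_\sigma=2\sqrt k|d|/\rho\le1$. The fractional selection $x=x^*+\sum p_\sigma(x^\sigma-x^*)$ satisfies

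$$\sum x_ta_t=n(b-v),\qquad \sum|x_t-x_t^*|\le Cn|d|,\qquad x_t=x_t^*\ \text{ if } |s_t|>C\rho .$$

On $[0,1]^n$ the second sum is an affine function of $x$. So these conditions define a nonempty polytope, whose vertices have at most $k+1$ fractional coordinates. Take a vertex. Round these coordinates down in case II, and round them to the required total in case I.

The constraint error is now bounded, and

$$\sum\ell_t\le C\rho(n|d|+1),\qquad \Big|\sum(x_tz_t-m^*)\Big|\le\Big|\sum\omega_t\Big|+C(n|d|+1).$$

The assertion follows from $E|d|^2\le|v|^2+C/n$. ∎

**PROOF OF THEOREM 3.** Fix a small $r\le r_1$ and put $\varepsilon=r^\eta$. Constants $C$ do not depend on $r$, while constants $C_r$ may.

At step $t$ the remaining budget is $n_t(b-v_t)$, where $n_t$ and $v_t$ are defined for all $t$ as in step 2c. After increasing $n_0$ if necessary, no proposal is reversed while $|v_t|\le r$ and $n_t>n_0$.

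**1. The first half.** Consider the proposals for $t\le N_1$. Each $\lambda_t$ is independent of $y_t$. By (8) and Lemma 2, the proposals of step 2a have total expected loss $O(1)$. By (5), (8) and Lemma 2, the proposal at time $t$ in step 2b has expected loss $(\kappa+\chi+o(1))/t$ as $t\to\infty$. So for the proposals

$$\sum_{t\le N_1}E\ell_t\le(\kappa+\chi)\Lambda_N+o(\ln N). \tag{17}$$

Split $x_jz_j-m^*$ into $x_jz_j-m(\lambda_j)$ and $m(\lambda_j)-m^*$. Burkholder's inequality, (6) and Lemma 2 give

$$\Big\|\sum_{j\le t}(x_jz_j-m^*)\Big\|_6\le C\sqrt N\qquad(t\le N_1). \tag{18}$$

For step 2a, each parity class is treated here conditionally on the other.

Let $\mathcal A$ be the event that all the sums in (18) have norm at most $rN/2$, that $|\hat\lambda-\lambda^*|\le r$, and that $|\hat S-S_{00}|\le r$. By (18), Lemma 2 and Markov's inequality, its complement has probability at most $C_r/N$. That complement contributes at most $C_r$ to the upper bound of Lemma 1. On $\mathcal A$ no proposal in the first half is reversed.

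**2. The second half.** On $\mathcal A$, let $T$ be the first $t>N_1$ at which $|v_t|>r$ or $n_t\le\max(w,n_0)$. Outside $\mathcal A$, put $T=N_1+1$. Write $\hat e=|\hat\lambda-\lambda^*|$, so that $\|\hat e\|_6\le CN^{-1/2}$.

For $N_1<t<T$, formula (14) gives

$$\lambda_t-\lambda^*=-(S_{00}^{-1}v_t,0)+O(r|v_t|+\hat e). \tag{19}$$

By (6) we can therefore write

$$x_ta_t-b=-v_t+g_t+\xi_t,\qquad |g_t|\le C(\varepsilon|v_t|+\hat e),$$

where $\xi_t$ is a bounded martingale difference. The conditional probability that $x_t\ne x_t^*$ is at most $Cr$. Hence the conditional mean of $\langle\xi_t,S_{00}^{-1}\xi_t\rangle$ is at most $2\kappa+C\varepsilon$. The definition of $v_t$ gives

$$v_{t+1}=v_t+(g_t+\xi_t)/n_{t+1}.$$

For $N_1<t\le N$ put

$$\tilde v_t=v_{\min(t,T)}1_{\mathcal A},\qquad M_t=\sum_{N_1<j<\min(t,T)}\frac{\xi_j}{n_{j+1}}.$$

Then

$$\|M_t\|_6\le Cn_t^{-1/2},\qquad E\langle M_t,S_{00}^{-1}M_t\rangle\le(2\kappa+C\varepsilon)(n_t^{-1}+n_t^{-2}).$$

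Let $A=\max_t\sqrt{n_t}\,\|\tilde v_t\|_6$. Minkowski's inequality and (18) give

$$\|\tilde v_t-M_t\|_6\le\frac{C\varepsilon A}{\sqrt{n_t}}+\frac{C(1+\ln(N/n_t))}{\sqrt N}\le\frac C{\sqrt{n_t}}\Big(\varepsilon A+(n_t/N)^{1/4}\Big).$$

Thus $A\le C+C\varepsilon A$, and so $A\le C$ when $r$ is small. Substituting this back, we obtain

$$n_tE\langle\tilde v_t,S_{00}^{-1}\tilde v_t\rangle\le2\kappa+C\big(\varepsilon+n_t^{-1}+(n_t/N)^{1/4}\big).$$

By (8) and (19), for $N_1<t<T$ the conditional mean of $\ell_t$ is at most

$$\tfrac12\langle v_t,S_{00}^{-1}v_t\rangle+C\varepsilon|v_t|^2+C_r\hat e^2 .$$

Only times with $n_t>w$ occur here. Therefore

$$E\sum_{N_1<t<T}\ell_t\le(\kappa+C\varepsilon)\Lambda_N+C_r. \tag{20}$$

For these times $\|(\lambda_t-\lambda^*)1\{t<T\}\|_2\le Cn_t^{-1/2}$. The splitting used for (18) then gives

$$E\,1_{\mathcal A}\Big|\sum_{t<T}(x_tz_t-m^*)\Big|^2\le CN. \tag{21}$$

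**3. The remaining objects.** To apply Lemma 1, it remains to bound on $\mathcal A$ the quantity

$$\Xi=\sum_{t\ge T}\ell_t+|W_0|+\frac1N\Big|\sum_{t\ge T}(x_tz_t-m^*)\Big|^2 .$$

Since $|v_T|\le C$, we always have $\Xi\le Cn_T$. There are three possibilities.

If $|v_T|>r$, we use

$$E\,n_T1\{|\tilde v_T|>r\}\le\sum_tn_tr^{-6}E|\tilde v_t|^6\le C_r\sum_tn_t^{-2}\le C_r.$$

If $n_T\le n_0$, then $\Xi\le C$.

In the remaining case $n_T=w>n_0$ and $|v_T|\le r$. The last $w$ objects are independent of all earlier decisions. Replace step 3 by the completion of Lemma 3, which can only increase the loss. Since $wE|\tilde v_{N-w+1}|^2\le C$, this case contributes at most $C\ln^{3/4}N$ to the expectation of $\Xi$.

**4. Conclusion.** Lemma 1, together with (17), (20), (21) and part 3, gives

$$R_N\le(2\kappa+\chi+C\varepsilon)\Lambda_N+C_r+o(\ln N).$$

The algorithm does not depend on $r$, so we may let $r\to0$. This proves 1).

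With the true values of $\lambda^*$ and $S_{00}$, the left side of (17) is zero and the rest of the argument is unchanged. This proves 2).

The best subset is at least as good as the result of the algorithm with $w=\lfloor N/4\rfloor$, for which $\Lambda_N$ is bounded. By Lemma 1 its loss is at least $-C$. This proves 3). ∎

## 4. PARTICULAR CRITERIA

**Linear criteria.** Here $K=0$, so $\chi=0$. Case II is then the online linear programming problem [8,9]. For regular laws and $w=0$, the optimal coefficient of $\ln N$ is

$$\operatorname{tr}\big(S_{00}^{-1}\operatorname{Cov}(x^*a)\big)$$

when the law is unknown, and half of this when it is known. For choosing the larger half of $N$ uniform numbers on $[0,1]$ we get $\kappa=1/8$. So the upper coefficient in [9] is the correct one, and it becomes $1/4$ when the law must be learned.

**Infinite-dimensional criteria.** Since $X(I+X)^{-2}\preceq I/4$, we always have $\chi\le E|\tilde\omega|^2/8$, whatever the dimension. For example, let $q$ be the feature map of a bounded kernel and let $\Phi(u)=-|u-u_0|^2$. The aim is then to bring the selected objects close to a target measure in kernel distance. The theorems apply whenever $P$ is regular for this criterion, although the memory is no longer bounded.

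**D-optimality.** Take $q=hh^T$ and $\Phi(M)=\ln\det M$. To satisfy condition 1, we modify $\Phi$ near singular matrices. Fix a positive level below the least eigenvalue of the optimal matrix. Below that level, continue the logarithm of each eigenvalue by its quadratic Taylor polynomial. This changes neither the optimal submeasure nor the constants. The statements below concern the modified criterion in case I.

Let $h(y)=y$, with $y$ uniform in the unit ball of $R^d$, $d\ge2$. The optimal set is $\{|y|>\rho\}$, where $\rho^d=1-b$. The optimal matrix is $(1-\rho^{d+2})I/(d+2)$.

By (3) and rotational symmetry, $X$ vanishes on multiples of the identity. On symmetric matrices of zero trace it is multiplication by $\rho^{d+2}/(1-\rho^{d+2})$. Formula (4) gives

$$\kappa=\frac{b(d+2)\rho^2}{d(1-\rho^{d+2})},\qquad \chi=\frac{(d-1)(d+2)^2}{2(d+4)}\cdot\frac{\rho^{d+2}(1-\rho^{d+4})}{1-\rho^{d+2}} .$$

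As $b\to0$, the coefficient for a known law tends to 1. The coefficient for an unknown law tends to $1+d(d+1)/2$. So for nonlinear criteria the cost of learning can exceed the cost of the unseen future by an arbitrarily large factor.

Finally, consider the test problem of [3], in which $h(y)=(1,y,y^2)^T$, $y$ is uniform on $[-1,1]$ and $b=1/2$. The boundary of the optimal set consists of four points, approximately $\pm0.210$ and $\pm0.710$. Numerical evaluation of (3) and (4) gives $\kappa\approx0.27$ and $\chi\approx1.5$. When the law is unknown, the best one-pass rule therefore loses asymptotically about $2.0\,N^{-1}\ln N$ in the logarithm of the determinant.
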